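# Measure Relaxations of Controlled Sweeping Processes: Sharp Worst-Case Order in the Time Step and Step-Uniform Moment-SOS Rates under Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how well a free-endpoint optimal control problem for a sweeping process is approximated by a discrete-time linear program on measures and by its semidefinite relaxations. Suppose that the constraint sets are bounded, uniformly prox-regular and Lipschitz in time, the control set is compact, and the drift and cost are continuous and Lipschitz in the state. Then the optimal value with time step $\tau$ has error $O(\sqrt\tau)$, uniformly in the initial distribution. This order is attained by a single problem with linear drift and cost, a fixed initial state, and a static convex set in $\mathbb R^5$. For polynomial data, we encode the projection step by multipliers. Under the Mangasarian–Fromovitz condition for the state constraints and a linear error bound for the control constraints, the moment relaxation of order $d$ adds an error $O(d^{-1/2})$, with a constant independent of $\tau$. If the active state constraints have linearly independent gradients, this becomes $O(\log d/d)$. The last bound is optimal up to the logarithm among bounds that are uniform in the initial distribution.**

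***Index Terms*—Sweeping process; Optimal control; Occupation measure; Catching-up scheme; Moment-SOS hierarchy; Convergence rate.**

## I. Introduction

Differential inclusions in which a normal cone keeps the state inside a moving set model unilateral constraints in mechanics and circuit theory [2]. Their optimal control is nonsmooth and nonconvex. Occupation measures turn such problems into linear programs [3], which the moment-sum-of-squares (SOS) hierarchy approximates by semidefinite programs [4].

Chhatoi, Tanwani and Henrion [1] develop this approach for convex moving sets, with convex velocity sets and a cost convex in the control. They show that the linear program has no relaxation gap [1, Thms. 2, 3] and that the discrete-time value converges for each initial state [1, Thm. 6]. They also obtain convergence of the hierarchy for each fixed time step [1, Thm. 8]. These results give no rate, and the two limits are taken one after the other. They therefore do not say which step and relaxation order reach a prescribed accuracy.

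Rates are known for individual trajectories. Without drift, the catching-up scheme has order $1/2$ for convex [5] and prox-regular [6] moving sets. Bernicot and Venel [7] prove order $1/2$ for a variant of the scheme when the drift is $1/2$-Hölder in time, and observe this order numerically. Measurable controls do not have that regularity. One might also expect optimal values to converge faster, since order one holds for a static convex set with regular forcing [8] and for the solution sets of Lipschitz inclusions [9]. We show that in general they do not.

For the hierarchy applied to smooth control systems, a doubly logarithmic rate is proved in [11]. It is improved in [12] to a logarithmic rate, and to a polynomial one under further assumptions. For the minimization of a fixed polynomial, optimal rates were recently established in [13]. These results do not cover the present problem, in which the dynamics contain complementarity conditions and the number of coupled measures grows like $1/\tau$.

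### A. Problem Setting

Consider the system

$$\dot x(t)\in f(x(t),u(t))-\mathcal N_{S(t)}(x(t)),\qquad x(0)=x_0\in S(0),\tag{1}$$

where $u:[0,T]\to U$ is measurable and $\mathcal N$ is the proximal normal cone.

**Assumption 1.** The set $U\subset\mathbb R^m$ is nonempty and compact, and all $S(t)$ lie in a compact set $\Omega\subset\mathbb R^n$. The drift $f$ and the cost $\mathcal L$ are continuous on $\Omega\times U$, and $f$ is Lipschitz in $x$, uniformly in $u$.

**Assumption 2.** The sets $S(t)$ are nonempty and closed, and $S(\cdot)$ is $L_s$-Lipschitz for the Hausdorff distance. They are uniformly prox-regular: for some $c_S\ge0$,

$$\langle\zeta,y-x\rangle\le c_S|\zeta|\,|y-x|^2\qquad\forall x,y\in S(t),\ \zeta\in\mathcal N_{S(t)}(x).\tag{2}$$

Convex sets satisfy (2) with $c_S=0$. We fix a concave nondecreasing modulus of continuity $\varpi$ of $\mathcal L$ in $x$, uniform in $u$. The optimal value is

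$$J^*(x_0)=\inf_u\int_0^T\mathcal L(x(t),u(t))\,dt,\qquad J^*[\mu_0]=\int J^*\,d\mu_0,\tag{3}$$

where $\mu_0$ is a probability measure on $S(0)$.

Let $\tau=T/N$, $t_k=k\tau$ and $S_k=S(t_k)$. The catching-up scheme is

$$x_{k+1}=G_k(x_k,u_k):=P_{S_{k+1}}\big(x_k+\tau f(x_k,u_k)\big).\tag{4}$$

For small $\tau$ the projection in (4) is single-valued and continuous [23]. With $M=L_s+\max_{\Omega\times U}|f|$, each step satisfies

$$x_{k+1}=x_k+\tau\big(f(x_k,u_k)-\zeta_k\big),\quad \zeta_k\in\mathcal N_{S_{k+1}}(x_{k+1}),\quad|\zeta_k|\le M.\tag{5}$$

We write $J^*_\tau(x_0)$ for the minimum of $\tau\sum_{k=0}^{N-1}\mathcal L(x_k,u_k)$ over $u_k\in U$. Adding or omitting an end term, as in [1], changes it by $O(\tau)$.

### B. Contribution

- **Time step.** Under Assumptions 1 and 2, with a cost Lipschitz in the state, the discrete value has error $O(\sqrt\tau)$, uniformly in $\mu_0$ (Theorem 1). This quantifies [1, Thm. 6] and removes its convexity assumptions.
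- **Sharpness.** One fixed polynomial problem satisfying all assumptions of [1] has error at least $\sqrt\tau/11$ for every small $\tau$ (Theorem 3).
- **Relaxation order.** For polynomial data with qualified state constraints, a lifted moment hierarchy converges at an algebraic rate, uniformly in $\tau$ (Theorem 2). With a linear error bound for $U$, the total error is $O(\sqrt\tau+d^{-1/2})$.
- **Independent gradients.** If moreover the active gradients are linearly independent, $d^{-1/2}$ improves to $\log d/d$. No bound uniform in $\mu_0$ can be better than $1/d$ on this class (Proposition 1).

The proof of Theorem 1 combines the classical energy estimate of [5], [7] with the standard device of sampling a relaxed control. The equality of ordinary and relaxed values that it contains goes back to [10]. The main new steps are the example and the rounding of pseudo-moments with a defect proportional to $\tau$ (Lemma 3). The rounding is inspired by the kernel method of polynomial optimization [14]–[16]. The second part of Lemma 4 adapts a Lyapunov construction known for polyhedral Skorokhod maps and play operators [17], [18].

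### C. Outline

Section II recalls the measure relaxations and Section III bounds the time-discretization error. Section IV treats the semidefinite relaxations. Section V gives the example. Two technical lemmas are proved in the appendices.

### D. Notation

We write $\mathcal P(X)$ for the Borel probability measures on $X$, $\#$ for the push-forward, $W_1$ for the 1-Wasserstein distance, and $a^-=\max(-a,0)$. The letter $C$ denotes constants that depend only on the problem data, including their polynomial description. They never depend on $\mu_0$, $\tau$, $k$, $d$, or the integer $s$ of Lemma 3. Throughout, $\tau\le\tau_0$, where $\tau_0\in(0,1]$ depends only on the data.

## II. Relaxed Optimal Control in Continuous and Discrete Time

### A. Young measures

A Young measure is a measurable family $\omega_t\in\mathcal P(U)$. It drives the inclusion

$$\dot x(t)=\int_Uf(x(t),u)\,d\omega_t(u)-\zeta(t),\qquad\zeta(t)\in\mathcal N_{S(t)}(x(t)).\tag{6}$$

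We use the following result of [10]. Under Assumption 2, let a drift be bounded, measurable in time and uniformly Lipschitz in the state. Then there is a unique absolutely continuous solution from each $x_0\in S(0)$, and its normal term is bounded by $L_s$ plus the norm of the drift.

After a bounded Lipschitz extension of $f$ outside $\Omega$, this applies to (6) and gives $|\zeta(t)|\le M$. By (2) and Gronwall's lemma, the solution is Lipschitz in $x_0$, uniformly in $\omega$. Let $J_r^*(x_0)$ be the infimum of $\int_0^T\!\int_U\mathcal L(x(t),u)\,d\omega_t\,dt$. Then $J_r^*\le J^*$, and both functions are continuous.

### B. Linear programs on measures

Let $\mathfrak C=\{(t,x,\zeta,u):t\in[0,T],\ x\in S(t),\ \zeta\in\mathcal N_{S(t)}(x),\ u\in U\}$. As in [1], $J_o^*[\mu_0]$ is the infimum of $\int\mathcal L\,d\mu$ over finite nonnegative measures $\mu$ on $\mathfrak C$ and $\mu_T$ on $S(T)$ such that $\int|\zeta|\,d\mu<\infty$ and

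$$\int\big[\partial_t\phi+\langle\nabla_x\phi,f-\zeta\rangle\big]d\mu=\int\phi(T,\cdot)\,d\mu_T-\int\phi(0,\cdot)\,d\mu_0\tag{7}$$

for all $\phi\in\mathcal C^1([0,T]\times\mathbb R^n)$. The discrete-time program is

$$\begin{aligned}J^{*\tau}[\mu_0]=\inf\ &\tau\sum_{k=0}^{N-1}\int\mathcal L\,d\mu^\tau_k\quad\text{over }\mu_k^\tau\in\mathcal P(S_k\times U)\\ \text{s.t. }&x_\#\mu_0^\tau=\mu_0,\qquad x_\#\mu^\tau_{k+1}=G_{k\#}\mu^\tau_k\quad(k\le N-2).\end{aligned}\tag{8}$$

**Lemma 1.** *Under Assumptions 1 and 2,*
$$J^{*\tau}[\mu_0]=\int J_\tau^*\,d\mu_0,\qquad \int J_r^*\,d\mu_0\le J_o^*[\mu_0]\le J^*[\mu_0].$$

*Proof.* The functions $V_N=0$ and $V_k(x)=\min_u[\tau\mathcal L(x,u)+V_{k+1}(G_k(x,u))]$ are continuous, and $V_0=J_\tau^*$. Integrating $V_k\le\tau\mathcal L+V_{k+1}\circ G_k$ against $\mu_k^\tau$ and summing gives $J^{*\tau}[\mu_0]\ge\int V_0\,d\mu_0$. Borel minimizing feedbacks give equality.

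Given $\eta>0$, partition $S(0)$ into finitely many Borel cells, on each of which a single control is $\eta$-optimal. The image of $dt\otimes\mu_0$ under $(t,x_0)\mapsto(t,x(t),\zeta(t),u(t))$ satisfies (7), with $\mu_T$ the law of $x(T)$. Hence $J_o^*[\mu_0]\le J^*[\mu_0]+\eta$.

Conversely, let $\mu$ be feasible. Test functions of $t$ alone show that its time marginal is the Lebesgue measure. Write $d\mu=dt\,d\bar\mu_t(x)\,d\pi_{t,x}(\zeta,u)$. Then $\bar\mu_t$ solves the continuity equation with the field $F(t,x)=\int(f-\zeta)\,d\pi_{t,x}$, and $\iint|F|\,d\bar\mu_t\,dt<\infty$. It has a narrowly continuous version starting at $\mu_0$ [20, Lem. 8.1.2].

The superposition principle [19, Thm. 3.4] states that such a curve consists of the time marginals of a probability measure on absolutely continuous solutions of $\dot x=F(t,x)$. Since the normal cones are convex, almost every such solution satisfies (6), with $\omega_t$ the $u$-marginal of $\pi_{t,x(t)}$. By Fubini's theorem, $\int\mathcal L\,d\mu$ is the mean of their relaxed costs. It is therefore at least $\int J_r^*\,d\mu_0$. ∎

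## III. Rate of Convergence of the Discrete-Time Problem

### A. Sampled controls

**Lemma 2.** *Let Assumptions 1 and 2 hold, and let $x(\cdot)$ solve (6). Let $u_0,\dots,u_{N-1}$ be independent, with laws $\tau^{-1}\int_{t_k}^{t_{k+1}}\omega_t\,dt$, and let $(x_k)$ solve (4) from $x(0)$. Then*

$$\Big|\mathbb E\,\tau\sum_{k=0}^{N-1}\mathcal L(x_k,u_k)-\int_0^T\!\!\int_U\mathcal L(x(t),u)\,d\omega_t\,dt\Big|\le T\varpi(C\sqrt\tau).\tag{9}$$

*Proof.* Let $x\in S(t)$ and $x'\in S(t')$ have normals $\zeta$ and $\zeta'$ of norm at most $M$. Apply (2) at $x$ with a point of $S(t)$ within $L_s|t-t'|$ of $x'$, and do the same at $x'$. Adding the two inequalities gives

$$-\langle\zeta-\zeta',x-x'\rangle\le C\big(|x-x'|^2+|t-t'|\big).\tag{10}$$

Put $\epsilon_k=x_k-x(t_k)$. By (5) and (6),
$$\epsilon_{k+1}-\epsilon_k=\int_{t_k}^{t_{k+1}}\Big[f(x_k,u_k)-\int_Uf(x(t),u)\,d\omega_t\Big]dt-\int_{t_k}^{t_{k+1}}(\zeta_k-\zeta(t))\,dt,$$
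and this vector has norm at most $C\tau$.

Given $u_0,\dots,u_{k-1}$, the first integral has mean $\int_{t_k}^{t_{k+1}}\!\int_U[f(x_k,u)-f(x(t),u)]\,d\omega_t\,dt$, whose norm is at most $C\tau(|\epsilon_k|+\tau)$. For the second integral, note that $\epsilon_k=x_{k+1}-x(t)+O(\tau)$ on $[t_k,t_{k+1}]$. Thus (10) gives $-\langle\zeta_k-\zeta(t),\epsilon_k\rangle\le C(|\epsilon_k|^2+\tau)$.

Expanding the square, we get
$$\mathbb E|\epsilon_{k+1}|^2\le(1+C\tau)\,\mathbb E|\epsilon_k|^2+C\tau^2,$$
so $\mathbb E|\epsilon_k|^2\le C\tau$. Since $u_k$ is independent of $x_k$,
$$\mathbb E\,\tau\mathcal L(x_k,u_k)=\mathbb E\int_{t_k}^{t_{k+1}}\!\!\int_U\mathcal L(x_k,u)\,d\omega_t\,dt.$$
Replacing $x_k$ by $x(t)$ changes this by at most $\tau\,\mathbb E\varpi(|\epsilon_k|+C\tau)$. By Jensen's inequality, this is at most $\tau\varpi(C\sqrt\tau)$. ∎

### B. Error of the optimal value

**Theorem 1.** *Under Assumptions 1 and 2, every $\mu_0\in\mathcal P(S(0))$ satisfies $J_o^*[\mu_0]=J^*[\mu_0]$ and*

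$$\big|J^{*\tau}[\mu_0]-J_o^*[\mu_0]\big|\le T\varpi(C\sqrt\tau).\tag{11}$$

*If $\mathcal L$ is Lipschitz in $x$, uniformly in $u$, the error is at most $C\sqrt\tau$.*

*Proof.* Let $\eta_\tau=T\varpi(C\sqrt\tau)$. Every realization in Lemma 2 costs at least $J_\tau^*(x_0)$, so $J_\tau^*\le J_r^*+\eta_\tau$. Next, take an optimal discrete control and set $\omega_t=\delta_{u_k}$ on $[t_k,t_{k+1})$. Lemma 2 then gives $J^*\le J_\tau^*+\eta_\tau$. Hence
$$J_\tau^*-\eta_\tau\le J_r^*\le J^*\le J_\tau^*+\eta_\tau\quad\text{on }S(0).$$
Letting $\tau\to0$ shows that $J_r^*=J^*$. Integrate against $\mu_0$ and use Lemma 1. ∎

## IV. Computational Aspects

### A. A lifted moment hierarchy

**Assumption 3.** The maps $f$ and $\mathcal L$ are polynomial. The sets $U=\{u:h_j(u)\ge0\ \forall j\}$ and $S(t)=\{x:g_i(t,x)\ge0\ \forall i\}$ are described by finitely many polynomials. The polynomials $g_i(t,\cdot)$ have bounded degree, and their coefficients are Lipschitz in $t$. At every $x\in S(t)$, the gradients of the active $g_i(t,\cdot)$ are positively linearly independent (the Mangasarian–Fromovitz condition, MFCQ).

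We say that LICQ holds if these gradients are always linearly independent. By the Łojasiewicz inequality, there is $\gamma\in(0,1]$ such that, on each bounded set,

$$\operatorname{dist}(u,U)\le C\Big(\sum_jh_j(u)^-\Big)^\gamma.\tag{12}$$

The linear error bound $\gamma=1$ holds if the $h_j$ are affine or satisfy MFCQ.

The relaxation in [1] needs a polynomial expression for the projection, which is obtained there for a disc. For general sets we use the optimality conditions of the projection. Write $g_i^k=g_i(t_k,\cdot)$, introduce $w=(x,v,u,\lambda)\in\mathbb R^D$, and abbreviate $x^+=x+\tau v$. The constraints at step $k$ are

$$\begin{gathered}g_i^k(x)\ge0,\quad g_i^{k+1}(x^+)\ge0,\quad h_j(u)\ge0,\quad\lambda_i\ge0,\quad R^2-|w|^2\ge0,\\ \lambda_i\,g_i^{k+1}(x^+)=0,\qquad v=f(x,u)+\sum_i\lambda_i\nabla g_i^{k+1}(x^+).\end{gathered}\tag{13}$$

Under MFCQ, each normal has the form $\zeta=-\sum_i\lambda_i\nabla g_i$, with $\lambda\ge0$ supported on the active indices [21, Thm. 6.14]. Compactness of the graph of $S$ and MFCQ give $|\lambda|\le C|\zeta|$. By (5), we can thus fix $R\ge1$, independent of $\tau$, so that every step of (4) lifts to a solution of (13).

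Write each equation in (13) as two inequalities, and let $\mathcal Q_k$ be the resulting list of polynomials $q\ge0$. Their number, degrees and coefficients are bounded independently of $k$ and $\tau$. Let the integer $\kappa\ge2$ bound these degrees and that of $\mathcal L$.

The relaxation of order $d$ is the following semidefinite program over linear functionals $\ell_0,\dots,\ell_{N-1}$ on $\mathbb R[w]_{2d}$:

$$\begin{aligned}J_d^\tau[\mu_0]=\inf\ &\tau\sum_{k=0}^{N-1}\ell_k(\mathcal L)\\ \text{s.t. }&\ell_k(qp^2)\ge0&&q\in\mathcal Q_k\cup\{1\},\ \deg(qp^2)\le2d,\\ &\ell_0(p(x))=\textstyle\int p\,d\mu_0&&p\in\mathbb R[x]_{2d},\\ &\ell_{k+1}(p(x))=\ell_k(p(x^+))&&p\in\mathbb R[x]_{2d},\ k\le N-2.\end{aligned}\tag{14}$$

Lifting a feasible point of (8) with least-norm multipliers shows that $J_d^\tau\le J^{*\tau}$.

### B. Rounding and stability

The first lemma turns pseudo-moments into probability measures. The factor $\tau$ in its last estimate prevents the errors of the $N$ steps from accumulating.

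**Lemma 3.** *Under Assumptions 1–3, there are $C$ and $d_0$ with the following property. For $d\ge d_0$ and an integer $s\in[\kappa,\log d]$, there is $\delta\in[1/d,\min(1,Cs/d)]$ such that every feasible point of (14) yields $\nu_0,\dots,\nu_{N-1}\in\mathcal P(\mathbb R^D)$ satisfying:*

*(i) $\|\Delta_k\|_{L^{2s}(\nu_k)}\le C\delta$, where*
$$\Delta_k(w)=\delta+\sum_{q\in\mathcal Q_k}\frac{q(w)^-}{\delta+|\nabla q(w)|};$$

*(ii) $\big|\int\mathcal L\,d\nu_k-\ell_k(\mathcal L)\big|\le C\delta$;*

*(iii) $W_1(x_\#\nu_0,\mu_0)\le C\delta$, and $W_1(x^+_\#\nu_k,x_\#\nu_{k+1})\le C\tau\delta$ for $k\le N-2$.*

The proof is in Appendix A. The second lemma compares an approximate trajectory with an exact one.

**Lemma 4.** *Let Assumptions 1–3 hold. Let $u_k\in U$ and $r_k\ge0$, and let $y_k$ and $\lambda_k\ge0$ have norm at most $4R$. Suppose that, for $0\le k<N$ and all $i$,*

$$y_{k+1}=y_k+\tau f(y_k,u_k)+\tau\sum_i\lambda_{k,i}\nabla g_i^{k+1}(y_{k+1})+e_k,\tag{15}$$

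$$g_i^{k+1}(y_{k+1})\ge-r_k,\qquad\lambda_{k,i}>0\ \Rightarrow\ g_i^{k+1}(y_{k+1})\le r_k.\tag{16}$$

*Let $(x_k)$ solve (4) from $x_0\in S(0)$ with the same controls, and put $E=|y_0-x_0|+\sum_k|e_k|$. Then:*

*(a) $\max_k|y_k-x_k|\le C\big(E+(\tau\sum_kr_k)^{1/2}\big)$;*

*(b) under LICQ, $\max_k|y_k-x_k|\le C(E+\max_kr_k)$.*

The proof is in Appendix B.

### C. Convergence uniform in the time step

**Theorem 2.** *Under Assumptions 1–3, for all $\mu_0\in\mathcal P(S(0))$, $\tau\le\tau_0$ and $d\ge d_0$,*

$$0\le J^{*\tau}[\mu_0]-J_d^\tau[\mu_0]\le C\,d^{-\min(\gamma,1/2)}.\tag{17}$$

*Consequently,*
$$\big|J_d^\tau[\mu_0]-J^*[\mu_0]\big|\le C\big(\sqrt\tau+d^{-\min(\gamma,1/2)}\big).$$
*Under LICQ, $d^{-\min(\gamma,1/2)}$ can be replaced by $(\log d/d)^\gamma$ in both bounds.*

*Proof.* The second bound follows from (17) and Theorem 1. To prove (17), fix a feasible point of (14) and apply Lemma 3.

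1) *A random approximate trajectory.* Glue optimal couplings in (iii). This gives random variables $x_0\sim\mu_0$ and $w_k=(\xi_k,v_k,\tilde u_k,\tilde\lambda_k)\sim\nu_k$ such that
$$\mathbb E|\xi_0-x_0|\le C\delta,\qquad\mathbb E|j_k|\le C\tau\delta,$$
where $\xi_k^+=\xi_k+\tau v_k$, $j_k=\xi_{k+1}-\xi_k^+$ and $\xi_N:=\xi_{N-1}^+$. We abbreviate $\Delta_k(w_k)$ to $\Delta_k$.

Let $y_k$ be the projection of $\xi_k$ onto the ball of radius $4R$ centered at the origin. Let $u_k$ be a measurably chosen nearest point of $U$ to $\tilde u_k$. We claim that (15) and (16) hold, for suitable $\lambda_k$, with

$$|e_k|\le C\big(|j_k|+\tau\Delta_k+\tau\Delta_k^\gamma\big),\qquad r_k=C\big(\Delta_k+|j_k|\big).\tag{18}$$

Suppose first that $|w_k|\le2R$. Then $y_k=\xi_k$ and $|y_{k+1}-\xi_k^+|\le|j_k|$. Every constraint in (13) holds up to $C\Delta_k$, so $|u_k-\tilde u_k|\le C\Delta_k^\gamma$ by (12). Moreover,

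$$\min\big(\tilde\lambda_{k,i},\,g_i^{k+1}(\xi_k^+)\big)\le C_1\Delta_k.\tag{19}$$

This is clear if one of the two numbers is at most $\delta$. Otherwise take $q=-\lambda_ig_i^{k+1}(x^+)$. Then $q(w_k)^-$ is their product, while $\delta+|\nabla q(w_k)|$ is at most a constant times their maximum, which proves (19). Set $\lambda_{k,i}=\tilde\lambda_{k,i}$ if $\tilde\lambda_{k,i}>C_1\Delta_k$, and $\lambda_{k,i}=0$ otherwise. Then $|\lambda_k-\tilde\lambda_k|\le C\Delta_k$, and the claim follows.

Suppose now that $|w_k|>2R$. The ball constraint gives $\Delta_k\ge|w_k|/4\ge1/2$. Set $\lambda_k=0$. The claim follows from $|y_{k+1}-y_k|\le|j_k|+\tau|w_k|$ and the boundedness of $f$ and $g_i^{k+1}$ on bounded sets.

2) *Comparison of costs.* Let $(x_k)$ solve (4) from $x_0$ with the controls $u_k$. In both cases above,
$$|\mathcal L(x_k,u_k)-\mathcal L(\xi_k,\tilde u_k)|\le C\big(|x_k-y_k|+\Delta_k^\gamma+\Delta_k^\kappa\big).$$
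Each realization costs at least $J_\tau^*(x_0)$. Lemma 1 and parts (i), (ii) of Lemma 3 therefore give

$$J^{*\tau}[\mu_0]\le\tau\sum_k\ell_k(\mathcal L)+C\delta^\gamma+C\,\mathbb E\max_k|x_k-y_k|.\tag{20}$$

3) *The general case.* Take $s=\kappa$, so that $\delta\le C/d$. By (18), $\mathbb E E\le C\delta^\gamma$ and $\mathbb E\,\tau\sum_kr_k\le C\delta$. Lemma 4(a) and Jensen's inequality bound the last term of (20) by $C(\delta^\gamma+\sqrt\delta)$. Taking the infimum over feasible points proves (17).

4) *The case of LICQ.* Take $s=\lfloor\log d\rfloor$, so that $\delta\le C\log d/d$. Let $\theta$ be $e$ times the bound in (i), and let $\mathcal B=\{k:\Delta_k>\theta\}$. Markov's inequality gives $\mathbb P(k\in\mathcal B)\le e^{-2s}\le C/d^2$. Hence
$$E':=|\xi_0-x_0|+\sum_k\big(|j_k|+\tau\Delta_k+\tau\Delta_k^\gamma\big)+\tau|\mathcal B|$$
has expectation at most $C\delta^\gamma$. For $k\in\mathcal B$, reset $\lambda_k$ to zero. This changes $e_k$ by at most $C\tau$, so $E\le CE'$.

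We claim that (16) now holds with $r_k=C(\theta+E')$ for all $k$. For $k\notin\mathcal B$ this follows from (18). For $k\in\mathcal B$ only the lower bound is needed. Let $k'$ be the first index of the run of consecutive elements of $\mathcal B$ containing $k$. Either $k'=0$ or $k'-1\notin\mathcal B$, so $g_i^{k'}(y_{k'})\ge-C(\theta+E')$. By (15), $|y_{k+1}-y_{k'}|+t_{k+1}-t_{k'}\le CE'$. The Lipschitz continuity of $g_i$ proves the claim.

Lemma 4(b) now bounds the last term of (20) by $C(\theta+\mathbb EE')\le C\delta^\gamma$. ∎

The two limits can thus be taken jointly, along any sequence. For $\gamma\ge1/2$, an order $d$ proportional to $N$ gives a total error $O(N^{-1/2})$. We next show that the rate under LICQ, for $\gamma=1$, is nearly optimal.

**Proposition 1.** *Let $T=1$, $f=0$, $\mathcal L=xu$, $S=\{1-x^2\ge0\}$ and $U=\{1-u^2\ge0\}$. There is $c>0$ such that, for each $d\ge d_0$, some $\mu_0$ depending on $d$ satisfies $J^{*\tau}[\mu_0]-J_d^\tau[\mu_0]\ge c/d$ for all $\tau$.*

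*Proof.* Here $J^{*\tau}[\mu]=-\int|x|\,d\mu$. By Bernstein's theorem [22], the uniform distance on $[-1,1]$ from $|x|$ to $\mathbb R[x]_{2d}$ is at least $c/d$. By the Hahn–Banach theorem, there are probability measures $\mu_0,\mu_0'$ with the same moments up to degree $2d$ and with $\int|x|\,d(\mu_0'-\mu_0)\ge c/d$. Program (14) depends only on these moments, so
$$J_d^\tau[\mu_0]=J_d^\tau[\mu_0']\le J^{*\tau}[\mu_0']\le J^{*\tau}[\mu_0]-c/d.\qquad∎$$

## V. Example Attaining the Order One Half

Let $T=1$, $x=(p_1,p_2,p_3,z,y)\in\mathbb R^5$ and $u=(u^1,\dots,u^4)\in\mathbb R^4$. Take
$$f(x,u)=(u,0),\qquad\mathcal L(x,u)=y,\qquad\mu_0=\delta_0.$$
The static set $S$ is defined by $g_1,\dots,g_5\ge0$, where
$$\begin{aligned}g_1&=2(p_2-z^2)-p_1-p_3,&g_2&=2(p_2-z^2)+p_1-3p_3,\\ g_3&=p_3,&g_4&=p_2-2p_3-(z+y)^2,\end{aligned}$$
and $g_5=21^2-|x|^2$. The control set is the polytope

$$\begin{gathered}|u^1|,|u^2|\le13,\qquad u^3\ge0,\qquad|u^4|\le\tfrac1{100},\\ u^1-2u^2-5u^3\ge3,\qquad-3u^1-6u^2-5u^3\ge3.\end{gathered}\tag{21}$$

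On $U$ we have $u^3\le36/5$, hence $|u|\le20$. The $g_i$ are concave and positive at $(0,1,\frac14,0,0)$, so MFCQ holds. Assumptions 1–3 hold with $\gamma=1$. So do all assumptions of [1], once a redundant ball constraint is added to $U$.

Before the outer ball is reached, only the constraint $g_4$ can move $y$. Continuous trajectories stay in $\{p_3=0\}$, where this constraint exerts no force. The scheme can instead hit it at every second step.

**Theorem 3.** *For this problem, $J_o^*[\delta_0]=0$, whereas*
$$J^{*\tau}[\delta_0]\le-\frac{\sqrt\tau}{4e}+O(\tau).$$
*In particular, $J_d^\tau[\delta_0]\le J^{*\tau}[\delta_0]\le J_o^*[\delta_0]-\sqrt\tau/11$ for all small $\tau=1/N$ and all $d\ge d_0$.*

*Proof.* The gradients are
$$\begin{aligned}\nabla g_1&=(-1,2,-1,-4z,0),&\nabla g_2&=(1,2,-3,-4z,0),\\ \nabla g_3&=(0,0,1,0,0),&\nabla g_4&=(0,1,-2,-2(z+y),-2(z+y)).\end{aligned}$$

1) *Every continuous trajectory has $y\equiv0$.* Fix a control. Solve the sweeping process with drift $(u^1,u^2,u^4)$, starting at the origin, on the closed convex set
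$$\{(p_1,p_2,z):2(p_2-z^2)\ge|p_1|\}.$$
For a static set, the velocity is a.e. orthogonal to the normal term, so the speed is at most $20$. Evaluate $g_1$ and $g_2$ at $p_3=y=0$. There are $\lambda_1,\lambda_2\ge0$ with $\lambda_ig_i=0$ and
$$\dot p_1=u^1-\lambda_1+\lambda_2,\qquad\dot p_2=u^2+2(\lambda_1+\lambda_2),\qquad\dot z=u^4-4z(\lambda_1+\lambda_2).$$
The last equation gives $|z|\le1/100$, so $|4z\dot z|\le4/5$. By (21),

$$\begin{aligned}\dot g_1&=2u^2-u^1-4z\dot z+5\lambda_1+3\lambda_2<5\lambda_1+3\lambda_2-5u^3,\\ \dot g_2&=2u^2+u^1-4z\dot z+3\lambda_1+5\lambda_2<3\lambda_1+5\lambda_2-\tfrac53u^3.\end{aligned}\tag{22}$$

Both functions decrease whenever both are positive. They start at zero, so $\min(g_1,g_2)\equiv0$.

For a.e. $t$, a vanishing $g_i$ has zero derivative. If $g_1=0$, then (22) gives $5\lambda_1+3\lambda_2\ge5u^3$. If $g_1>0$, then $\lambda_1=0$ and $g_2=0$, so $3\lambda_2\ge u^3$. In both cases
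$$\lambda_3:=\lambda_1+3\lambda_2-u^3\ge0.$$

The curve $x=(p_1,p_2,0,z,0)$ lies in $S$, since $g_4=p_2-z^2\ge0$ and $|x|\le20$. It satisfies $\dot x=(u,0)+\sum_{i\le3}\lambda_i\nabla g_i$ with $\lambda_ig_i=0$. By uniqueness, it is the solution of (1). Hence $J^*(0)=0$, and $J_o^*[\delta_0]=0$ by Theorem 1.

2) *A discrete trajectory.* Put $z_k=\min(t_k/200,\sqrt\tau/4)$ and $y_0=0$, and define
$$y_{k+1}=y_k\quad(k\text{ even}),\qquad y_{k+1}=\frac{y_k-2\tau z_{k+1}}{1+2\tau}\quad(k\text{ odd}).$$
By induction, $-z_k\le y_k\le0$. Therefore
$$\sigma_k:=\frac{z_k^2-(z_k+y_k)^2}{\tau}\in\big[0,\tfrac1{16}\big].$$
Set
$$x_k=\begin{cases}(\tau\sigma_k,\ \tau\sigma_k+z_k^2,\ \tau\sigma_k,\ z_k,\ y_k),&k\text{ even},\\ (-6\tau,\ 3\tau+z_k^2,\ 0,\ z_k,\ y_k),&k\text{ odd}.\end{cases}$$
Then $x_0=0$. The values of $(g_1,g_2,g_3,g_4)$ at $x_k$ are $\tau(0,0,\sigma_k,0)$ for even $k$ and $\tau(12,0,0,3+\sigma_k)$ for odd $k$. Thus $x_k\in S$.

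Since $S$ is convex, (4) holds as soon as
$$(u_k,0)=\frac{x_{k+1}-x_k}{\tau}-\sum_i\lambda_i\nabla g_i(x_{k+1})$$
with $\lambda\ge0$ supported on the constraints active at $x_{k+1}$. Let $a_k=(z_{k+1}-z_k)/\tau\in[0,\frac1{200}]$ and $b_k=(z_{k+1}^2-z_k^2)/\tau=O(\sqrt\tau)$.

For even $k$, write $\sigma=\sigma_k$ and take $\lambda_2=6$, $\lambda_3=18-\sigma$. This gives
$$u_k=(-12-\sigma,\ -9-\sigma+b_k,\ 0,\ a_k+24z_{k+1}).$$
For odd $k$, write $\sigma=\sigma_{k+1}$ and take $\lambda_1=2$, $\lambda_4=1$. The fifth component vanishes by the definition of $y_{k+1}$, and
$$u_k=(8+\sigma,\ -8+\sigma+b_k,\ 4+\sigma,\ a_k+10z_{k+1}+2y_{k+1}).$$
Up to $O(\sqrt\tau)$, the last two expressions in (21) equal $(6+\sigma,\,90+9\sigma)$ for even $k$ and $(4-6\sigma,\,4-14\sigma)$ for odd $k$. All four numbers are at least $25/8$. The other inequalities in (21) are immediate, so $u_k\in U$ for small $\tau$.

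3) *Its cost.* The sequence $z_k$ reaches $\sqrt\tau/4$ after $O(\tau^{-1/2})$ steps. Each step changes $y_k$ by $O(\tau^{3/2})$, so $y_k=O(\tau)$ until then. Afterwards, $z_k+y_k$ is divided by $1+2\tau$ at every second step. Uniformly in $k$,
$$y_k=-\frac{\sqrt\tau}{4}\big(1-e^{-t_k}\big)+O(\tau).$$
Since $\int_0^1(1-e^{-t})\,dt=1/e$, the cost is $-\sqrt\tau/(4e)+O(\tau)$. Finally, $4e<11$. ∎

## VI. Conclusion

For Lipschitz data, the discrete-time linear program approximates the optimal value with order $1/2$. This order cannot be improved, even for a static convex semialgebraic set with linear drift and cost. For polynomial data under MFCQ, the lifted hierarchy converges at an algebraic rate that does not depend on the time step. In the example, the total error is of exact order $\sqrt\tau$ whenever $d\ge1/\tau$.

We have not determined whether the exponent $1/2$ in $d$ is optimal under MFCQ alone, nor the least dimension in which the behavior of Theorem 3 occurs. Terminal constraints are not covered.

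## Appendix A. Proof of Lemma 3

Put $b=2\kappa s+D$ and $\delta=80RDb/d$. For large $d$ we have $1/d\le\delta\le\min(1,Cs/d)$ and $2\kappa s\le d$.

1) *Extension to power series.* For $\phi=\sum_\alpha\phi_\alpha w^\alpha$, let $\|\phi\|_\varrho=\sum_\alpha|\phi_\alpha|\varrho^{|\alpha|}$, and let $T_j\phi$ be its truncation at degree $j$. These norms are submultiplicative, and

$$\|\phi-T_j\phi\|_R\le2^{-j-1}\|\phi\|_{2R}.\tag{23}$$

We have $\ell_k(1)=1$. The ball constraint gives, by induction, $\ell_k(w^{2\alpha})\le R^{2|\alpha|}$ for $|\alpha|\le d$. The Cauchy–Schwarz inequality then gives $|\ell_k(w^\alpha)|\le R^{|\alpha|}$ for $|\alpha|\le2d$.

Extend $\ell_k$ to power series by $\ell_k(\phi)=\ell_k(T_{2d}\phi)$, so that $|\ell_k(\phi)|\le\|\phi\|_R$. The substitution $x\mapsto x+\tau v$ is linear and commutes with truncation. Hence

$$\ell_k(\Phi(x^+))=\ell_{k+1}(\Phi(x))\quad\text{for every power series }\Phi.\tag{24}$$

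2) *The kernel.* Let $\operatorname{sinc}\xi=\sin\xi/\xi$ and
$$\psi(z)=c_\psi\prod_{i=1}^D\operatorname{sinc}^b(z_i/\delta),\qquad\int\psi^2=1.$$
Let $Z$ have density $\psi^2$. Its coordinates are independent.

From $\operatorname{sinc}\xi\ge1-\xi^2/6$ we get $\int_{\mathbb R}\operatorname{sinc}^{2b}\ge b^{-1/2}$. Also $\int|\xi|^b\operatorname{sinc}^{2b}\xi\,d\xi\le\int\operatorname{sinc}^2=\pi$. Thus $c_\psi^2\le d^D$ and

$$\big(\mathbb E|Z|^b\big)^{1/b}\le C\delta.\tag{25}$$

For $y\in\mathbb R^D$, put $\psi_y(w)=\psi(y-w)$ and $K_y=\psi_y^2$. For complex $\xi$ we have $|\operatorname{sinc}\xi|\le2e^{|\operatorname{Im}\xi|}/(1+|\xi|)$. Apply Cauchy's estimates on the polydisc $|w_i|\le4R$, and use $4RDb/\delta=d/20$ and $\delta\le1$. This gives

$$\|\psi_y\|_{2R}^2\le C^bd^De^{d/10}(1+|y|)^{-2b}.\tag{26}$$

If $\varphi$ is Borel and grows at most like $|y|^{2\kappa s}$, then $\int\varphi(y)K_y\,dy$ converges absolutely in $\|\cdot\|_{2R}$. It equals the function $w\mapsto\mathbb E\varphi(w+Z)$. The signed density $\rho_k(y)=\ell_k(K_y)$ therefore satisfies

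$$\int\varphi\,\rho_k\,dy=\ell_k\big(\mathbb E\varphi(\cdot+Z)\big).\tag{27}$$

In particular, it has mass one.

3) *Positivity up to an exponentially small term.* Write $P\succeq0$ if $P$ is a sum of terms $qp^2$ of degree at most $d$, with $q\in\mathcal Q_k\cup\{1\}$. In that case $\ell_k\big((T_{\lfloor d/2\rfloor}\psi_y)^2P\big)\ge0$, so (23) gives
$$\ell_k(K_yP)\ge-2^{1-d/2}\|\psi_y\|_{2R}^2\|P\|_R.$$
Let $\beta(y)=e^{-d/5}(1+|y|)^{-b-D}$. We have $\frac12\log2-\frac1{10}>\frac15$ and $C^bd^D(Cd)^{2s}=e^{O(\log^2d)}$. By (26), for any fixed constant $C$ and all large $d$,

$$P\succeq0,\quad\|P\|_R\le\big(Cd(1+|y|)^\kappa\big)^{2s}\quad\Longrightarrow\quad\ell_k(K_yP)\ge-\beta(y).\tag{28}$$

Taking $P=1$ shows that
$$d\nu_k=\frac{(\rho_k+\beta)\,dy}{1+\int\beta}$$
is a probability measure. The correction $\beta$ is the same for all $k$, and

$$\int(1+|y|)^{2\kappa s}\beta\,dy\le Ce^{-d/5}.\tag{29}$$

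4) *Proof of (i).* Fix $q\in\mathcal Q_k$ and $y\in\mathbb R^D$. Put
$$A=\delta+|\nabla q(y)|,\qquad a=a(y)=\frac{q(y)^-}{A},\qquad B(w)=\frac{q(w)-q(y)}{A}.$$
We claim that $B^{2s}-a^{2s}\succeq0$. This is clear if $a=0$. If $a>0$, then $B-a=q/A$. Moreover $B^{2s}-a^{2s}-2sa^{2s-1}(B-a)$ is a nonnegative univariate polynomial in $B$, hence a sum of squares. This proves the claim.

Next, define
$$H(w,y)=q(w)-q(y)-\langle\nabla q(y),w-y\rangle,\qquad F(w,y)=\sum_i(w_i-y_i)^{2s}+\big(H(w,y)/\delta\big)^{2s}.$$
The polynomial $B$ is a combination of the $w_i-y_i$ and of $H/\delta$, with coefficients in $[-1,1]$. The binary form $4^s(X^{2s}+Y^{2s})-(X+Y)^{2s}$ is nonnegative, hence a sum of squares. Using this $D$ times gives $4^{sD}F(\cdot,y)-B^{2s}\succeq0$.

Since $1/\delta\le d$, (28) applies to $P=4^{sD}F(\cdot,y)-a^{2s}$. It yields
$$a(y)^{2s}\rho_k(y)\le4^{sD}\ell_k\big(K_yF(\cdot,y)\big)+\beta(y).$$
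We integrate in $y$. As in (27), the bound (26) justifies
$$\int\ell_k\big(K_yF(\cdot,y)\big)dy=\ell_k\big(\mathbb EF(\cdot,\cdot+Z)\big)\le\mathbb E\|F(\cdot,\cdot+Z)\|_R.$$
Every monomial of $H(w,w+z)$ has degree between $2$ and $\kappa$ in $z$, so $\|H(\cdot,\cdot+z)\|_R\le C(|z|^2+|z|^\kappa)$. By (25), the last expectation is at most $(C\delta)^{2s}$.

By (29), $\int(1+a^{2s})\beta\,dy\le(Cd)^{2s}e^{-d/5}\le\delta^{2s}$ for large $d$. Hence $\|a\|_{L^{2s}(\nu_k)}\le C\delta$. Summing over $q$ proves (i).

5) *Proof of (ii) and (iii).* By (25), $\|\mathbb E\mathcal L(\cdot+Z)-\mathcal L\|_R\le C\delta$. Together with (27) and (29), this proves (ii).

Let $\varphi:\mathbb R^n\to\mathbb R$ be 1-Lipschitz with $\varphi(0)=0$, and let $Z_x,Z_v$ be the first two blocks of $Z$. The function $\varphi_\tau(x)=\mathbb E\varphi(x+\tau Z_v)$ satisfies $|\varphi_\tau-\varphi|\le C\tau\delta$. Apply (24) to $\Phi(x)=\mathbb E\varphi_\tau(x+Z_x)$. By (27) and the independence of $Z_x$ and $Z_v$,
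$$\int\varphi(x+\tau v)\,\rho_k(w)\,dw=\int\varphi_\tau(x)\,\rho_{k+1}(w)\,dw.$$
Consequently,
$$\Big|\int\varphi(x^+)\,d\nu_k-\int\varphi(x)\,d\nu_{k+1}\Big|\le C\tau\delta+\int\big(\tau|v|+C\tau\delta\big)\beta(w)\,dw\le C\tau\delta.$$
Kantorovich duality gives the second bound in (iii).

For the first bound, take $\Phi(x)=\mathbb E\varphi(x+Z_x)$. Then $\int\varphi(x)\rho_0\,dw=\int T_{2d}\Phi\,d\mu_0$. On $S(0)$ we have $|x|\le R$, so (23) and (26) give $|T_{2d}\Phi-\Phi|\le2^{-2d}C^bd^De^{d/10}\le\delta$ for large $d$. Also $|\Phi-\varphi|\le C\delta$. Estimate (29) and duality complete the proof. ∎

## Appendix B. Proof of Lemma 4

Let $\hat\lambda_k$ be multipliers of the exact trajectory, with $|\hat\lambda_k|\le R$, and put $\epsilon_k=y_k-x_k$.

*Part (a).* Evaluate states and constraints at index $k+1$. Taylor's formula, (16), and the relations $g_i(x)\ge0$ and $\hat\lambda_{k,i}g_i(x)=0$ give
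$$\begin{aligned}\lambda_{k,i}\langle\nabla g_i(y),\epsilon\rangle&\le\lambda_{k,i}\big(g_i(y)-g_i(x)\big)+C|\epsilon|^2\le C(r_k+|\epsilon|^2),\\ -\hat\lambda_{k,i}\langle\nabla g_i(x),\epsilon\rangle&\le\hat\lambda_{k,i}\big(g_i(x)-g_i(y)\big)+C|\epsilon|^2\le C(r_k+|\epsilon|^2).\end{aligned}$$
Subtract the two recursions and take the inner product with $\epsilon_{k+1}$:
$$|\epsilon_{k+1}|^2\le|\epsilon_{k+1}|\big((1+C\tau)|\epsilon_k|+|e_k|\big)+C\tau\big(r_k+|\epsilon_{k+1}|^2\big).$$
For small $\tau_0$, Young's inequality gives
$$|\epsilon_{k+1}|^2\le(1+C\tau)\big[(|\epsilon_k|+|e_k|)^2+C\tau r_k\big].$$
Part (a) follows by induction, using $\sqrt{(a+\sqrt b)^2+c}\le a+\sqrt{b+c}$ for $a,b,c\ge0$.

*Part (b).* Put $r=E+\max_kr_k$. By (a) and the boundedness of the sequences, we may assume that $r$ is positive and smaller than a constant fixed below. Then (a) gives $|\epsilon_k|^2\le Cr$.

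1) *Linearization.* Write $a_i^k=\nabla g_i^k(x_k)$ and $b_{k,i}=\lambda_{k,i}-\hat\lambda_{k,i}$. Then

$$\epsilon_{k+1}=\epsilon_k+\tau\sum_ib_{k,i}a_i^{k+1}+e_k',\qquad|e_k'|\le|e_k|+C\tau(|\epsilon_k|+|\epsilon_{k+1}|).\tag{30}$$

Moreover, $\langle a_i^{k+1},\epsilon_{k+1}\rangle=g_i^{k+1}(y_{k+1})-g_i^{k+1}(x_{k+1})+O(r)$. If $b_{k,i}>0$, then $g_i^{k+1}(y_{k+1})\le r$. If $b_{k,i}<0$, then $g_i^{k+1}(x_{k+1})=0$. Thus, for some constant $C_2>0$,

$$b_{k,i}\ne0\ \Rightarrow\ \operatorname{sgn}(b_{k,i})\langle a_i^{k+1},\epsilon_{k+1}\rangle\le C_2r\quad\text{and}\quad g_i^{k+1}(x_{k+1})\le C\sqrt r.\tag{31}$$

2) *Localization.* By LICQ and compactness, there are $\eta,c>0$ with the following property: at every $x\in S(t)$, the gradients with $g_i(t,x)\le\eta$ are linearly independent, with least singular value at least $c$.

Since $|x_{k+1}-x_k|\le C\tau$, we can split $\{0,\dots,N\}$ into at most $C$ consecutive blocks, sharing their endpoints, on which each $g_i^k(x_k)$ varies by at most $\eta/4$. Fix a block, and let $I$ be the set of $i$ with $g_i^k(x_k)\le\eta/2$ at its first index. For small $r$, (31) shows that $b_{k,i}=0$ on the block when $i\notin I$.

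For $H\subset I$, let $P_H^k$ be the orthogonal projector onto $\{a_i^k:i\in H\}^\perp$. On the block,
$$\|P_H^{k+1}-P_H^k\|\le C\tau,\qquad|P_H^ka_i^k|\ge c\quad(i\in I\setminus H).$$

3) *A Lyapunov function.* Let $A$ bound all $|a_i^k|$. Define $c_0=0$ and $c_{j+1}=c_j+(2C_2+A\sqrt{c_j})^2/c^2$, and set
$$\Psi_k=\max_{H\subset I}\big(|P_H^k\epsilon_k|^2+c_{|H|}r^2\big)^{1/2}.$$
Then $|\epsilon_k|\le\Psi_k\le|\epsilon_k|+Cr$.

Let $H$ attain the maximum at index $k+1$. Write $j=|H|$, $P=P_H^{k+1}$, $\epsilon=\epsilon_{k+1}$ and $a_i=a_i^{k+1}$. Comparison with the empty set gives $|\epsilon-P\epsilon|\le\sqrt{c_j}\,r$. For $i\in I\setminus H$, comparison with $H\cup\{i\}$ gives
$$\frac{\langle P\epsilon,a_i\rangle^2}{|Pa_i|^2}\ge(c_{j+1}-c_j)r^2,\qquad\text{so}\qquad|\langle P\epsilon,a_i\rangle|\ge(2C_2+A\sqrt{c_j})\,r.$$
If $b_{k,i}\langle P\epsilon,a_i\rangle$ were positive, we would have $\operatorname{sgn}(b_{k,i})\langle\epsilon,a_i\rangle\ge2C_2r$, contrary to (31). For $i\in H$ this product is zero.

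Taking the inner product of (30) with $P\epsilon$ therefore gives $|P\epsilon|\le|P\epsilon_k|+|e_k'|$. It follows that
$$\Psi_{k+1}\le\Psi_k+|e_k|+C\tau(\Psi_k+\Psi_{k+1}).$$
By the discrete Gronwall lemma, $|\epsilon_k|\le C(|\epsilon_{k_0}|+r)$ on a block starting at $k_0$. Since $|\epsilon_0|\le r$ and the number of blocks is bounded, (b) follows. ∎
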